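# Every Kernel Second Stage Saturates in Nonparametric Instrumental Regression

Claude

*Autonomous unpublished manuscript*

**Abstract.** Meunier, Li, Christensen and Gretton (2024) proved that kernel instrumental variable regression (KIV) is minimax optimal in $L_2$ when the smoothness $\beta$ and the ill-posedness $\gamma$ satisfy $1\le\beta\le\gamma+1$. They left spectral regularization in the second stage open. We show that no filter, and no other second stage based on the kernel trick, can enlarge this range when $\gamma>1$. For periodic Sobolev kernels with eigenvalues of order $i^{-1/p}$, under their link condition and with an exact first stage, the best worst-case squared error of such methods is of order
$$n^{-b/(b+\gamma+p-1)},\qquad b=\min\{1-\gamma(1-\beta),\ \beta,\ \gamma+1\},$$
provided $b>0$. Tikhonov regularization attains this rate. If $b<0$, every such method is inconsistent at some identified model. The ceiling $\gamma+1$ persists under a two-sided link condition and when the structural function is a single cosine. For spectral filters it also holds, up to logarithms, with an estimated first stage and at one fixed distribution.

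## 1 Introduction

In nonparametric instrumental variable (NPIV) regression, an outcome $Y$, an endogenous regressor $X$ and an instrument $Z$ satisfy
$$\mathbb E[Y-h_0(X)\mid Z]=0.$$
With $\mathcal Th=\mathbb E[h(X)\mid Z=\cdot]$ and $r_0=\mathbb E[Y\mid Z=\cdot]$, the structural function solves $\mathcal Th_0=r_0$.

KIV (Singh et al., 2019) first learns the conditional mean of the kernel features of $X$ given $Z$. It then runs a ridge regression of $Y$ on these conditional means. Meunier et al. (2024) show that, with enough first-stage data, its squared $L_2$ error has the minimax order $n^{-\beta/(\beta+\gamma+p-1)}$ for $1\le\beta\le\gamma+1$.

In ordinary kernel regression, both restrictions can be relaxed. Ridge regression with a Sobolev kernel remains optimal for targets outside the hypothesis space, and its saturation at $\beta=2$ disappears if one uses gradient descent or spectral cut-off. Meunier et al. remove saturation from Stage 1 in this way and propose the study of Stage 2 as future work. We show that Stage 2 behaves differently.

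- **Saturation of all second stages.** No method that accesses the conditional features only through inner products and linear combinations can exploit smoothness beyond $\gamma+1$ in the worst case. The method may be nonlinear, and an oracle may tune it.
- **The cost of misspecification.** Under the one-sided link condition, each unit of smoothness missing below $\beta=1$ costs $\gamma$ units in the rate. Consistency fails for $\beta<1-1/\gamma$.
- **Exact rates.** Whenever a polynomial rate is possible, Tikhonov regularization matches our lower bound up to constants. We also cover the intermediate cases between a one-sided and a two-sided link.

### 1.1 Related Works

The closest results are the upper and lower bounds of Meunier et al. (2024) and the upper bounds of Baquet and Van Bever (2026). The latter allow further Stage 2 filters and some targets with $\beta<1$. They impose a two-sided link, and for polynomial links they retain $\beta\le\gamma+1$ (their Assumptions A6 and A7). Our results show that both restrictions are needed for minimax optimality. Lower bounds over all estimators, such as those of Chen and Reiss (2011), cannot detect either obstruction. Kim et al. (2025) prove a lower bound for fixed-feature methods by a different mechanism, the spatial inhomogeneity of Besov functions.

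The condition $\beta\le\gamma+1$ goes back to Natterer (1984) for regularization in Hilbert scales, where it arises from the Heinz inequality (Engl et al., 1996, Chapter 8). Higher smoothness has been handled under commutativity or under stronger "lifted" link conditions (Mathé, 2019; Rastogi and Mathé, 2020). The saturation theorems of Neubauer (1997) and Li et al. (2023) concern the Tikhonov filter and rely on its finite qualification. Seidman (1980) gave a classical example of divergence for least-squares projection. We know of no earlier saturation bound for NPIV that covers filters of infinite qualification.

The idea of hiding a simple target from a rotation-invariant learner is due to Ng (2004); see also Warmuth and Vishwanathan (2005). Here the rotation must also preserve the link condition and produce a genuine conditional distribution, and the loss is not rotation invariant. These constraints determine the exponents.

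## 2 Background

We use the periodic Sobolev setting of Meunier et al. (2024, Example 1). Both $X$ and $Z$ are uniform on $\mathbb T^d$. Let $(e_i)_{i\ge0}$ be the real Fourier basis, with $e_0=1$ and frequencies $\ell_i$ of nondecreasing length. Fix $\nu>d/2$ and set
$$k_X(x,x')=\sum_i\mu_ie_i(x)e_i(x'),\qquad \mu_i=\mu_0(1+|\ell_i|^2)^{-\nu}\asymp(1+i)^{-1/p},\qquad p=\frac d{2\nu},$$
where $\mu_0<1$ is chosen so that $k_X(x,x)=1$. Every $p\in(0,1)$ arises in this way.

The reproducing kernel Hilbert space (RKHS) $\mathcal H$ has inner product $\langle\cdot,\cdot\rangle$, norm $\|\cdot\|$ and orthonormal basis $f_i=\sqrt{\mu_i}\,e_i$. The covariance operator satisfies $C_Xf_i=\mu_if_i$. For $t\in\mathbb R$, define
$$\|h\|_{[t]}^2=\sum_i\mu_i^{-t}\langle h,e_i\rangle_{L_2}^2.$$
These norms increase with $t$. The cases $t=0$ and $t=1$ give the norms of $L_2$ and $\mathcal H$. We often use
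$$\|f\|_{L_2}\le\|f\|_\infty\le\|f\|,\qquad |\langle f,g\rangle|\le\|f\|_{[1-t]}\|g\|_{[1+t]},\qquad \langle f,f_i\rangle=\mu_i^{-1/2}\langle f,e_i\rangle_{L_2}.\tag{1}$$

A *channel* is a joint law of $(X,Z)$ with uniform marginals. Its conditional mean embedding is $F_*(z)=\mathbb E[k_X(\cdot,X)\mid Z=z]$. We write $S$ for the restriction of $\mathcal T$ to $\mathcal H$, so that $Sf(z)=\langle f,F_*(z)\rangle$, and we set $C_F=S^*S$. Constants $c,C>0$ depend only on fixed parameters and may change between lines.

## 3 Second-Stage Estimation with RKHS

Let $\mathcal D_2=(z_i,y_i)_{i\le n}$ be an i.i.d. sample of $(Z,Y)$. Let $\hat F$ be any estimate of $F_*$ built from an independent first-stage sample $\mathcal D_1$. Set
$$\Phi f=n^{-1/2}\big(\langle f,F_*(z_i)\rangle\big)_{i\le n},\qquad \mathbf y=n^{-1/2}(y_i)_{i\le n}.$$
Define $\hat\Phi$ in the same way from $\hat F$, and let $\hat C=\hat\Phi^*\hat\Phi$. KIV with Stage 2 filter $g$ is
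$$\hat h_{g,\lambda}=g_\lambda(\hat C)\hat\Phi^*\mathbf y=\hat\Phi^*g_\lambda(\hat\Phi\hat\Phi^*)\mathbf y.\tag{2}$$
We call $g$ a *filter with constant $E$* if
$$0\le(x+\lambda)g_\lambda(x)\le E,\qquad x\,|1-xg_\lambda(x)|\le E\lambda\qquad(0\le x\le1).\tag{3}$$
Every filter of qualification at least one satisfies (3). Tikhonov regularization is $g_\lambda(x)=(x+\lambda)^{-1}$.

Our main lower bound covers a much larger class of methods, each given the exact first stage.

**Definition 1 (Kernel second stage).** A kernel second stage is an estimator
$$\hat h=\sum_{i=1}^n\alpha_iF_*(z_i),$$
where $\alpha$ is a measurable function of $\mathcal D_2$, the Gram matrix $(\langle F_*(z_i),F_*(z_j)\rangle)_{i,j}$ and an independent random seed. This function may depend on $n$ and on all parameters of the model class.

**Remark 1 (Scope).** The definition includes (2) with $\hat F=F_*$, conjugate gradients, stochastic gradient descent, Nyström methods, and empirical risk minimization with any loss and an RKHS penalty. It allows cross-validation and any weighting of the residuals by a kernel on $Z$. It excludes methods that change $k_X$ or use $C_X$ in the penalty.

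## 4 Ill-posedness

Fix $1\le\underline\gamma\le\gamma$ and $\beta,B,\sigma>0$. Fix also a constant $R\ge1$, sufficiently large in terms of $(d,\nu,\gamma,\underline\gamma,\beta)$.

**Assumption 1 (Link condition).** For all $h\in L_2$,
$$R^{-1}\|h\|_{[1-\gamma]}\le\|\mathcal Th\|_{L_2}\le R\,\|h\|_{[1-\underline\gamma]}.\tag{LINK}$$

Equivalently, $R^{-2}C_X^\gamma\preceq C_F\preceq R^2C_X^{\underline\gamma}$. In particular, $h_0$ is identified. For $\underline\gamma=1$ the upper inequality is automatic, and we recover the one-sided condition of Meunier et al. in the identified case. For $\underline\gamma=\gamma$ we recover their two-sided condition.

**Assumption 2 (Source and noise conditions).**
$$\|h_0\|_{[\beta]}\le B,\qquad\|h_0\|_\infty\le B,\qquad\operatorname{Var}(Y\mid Z)\le\sigma^2.\tag{SRC}$$

Let $\mathcal P$ be the class of NPIV laws with uniform $X$ and $Z$ that satisfy both assumptions.

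**Example 1 (Convolution channel).** Let $Z=X+W$ modulo one, with $W$ independent of $X$. With probability $1/2$, $W$ is uniform. Otherwise it has the law with Fourier coefficients $(1+|\ell|^2)^{-\nu(\gamma-1)/2}$, which is a Gamma mixture of wrapped Gaussians if $\gamma>1$ and a point mass if $\gamma=1$.

Denote this channel by $\pi_0$ and its operator by $S_0$. Then $\pi_0\ge\frac12\,dx\,dz$, and $S_0f_i$ is a positive multiple of $e_i$ with norm $\asymp\mu_i^{\gamma/2}$. Thus (LINK) holds with $\underline\gamma=\gamma$.

## 5 Exact Learning Rates

Define the rate function and the *effective smoothness* by
$$\mathcal R_n(t)=n^{-t/(t+\gamma+p-1)},\qquad b=\min\Big\{1-\frac{\gamma}{\underline\gamma}(1-\beta),\ \beta,\ \gamma+1\Big\}.$$
Write $D=b+\gamma+p-1$, which is positive even if $b\le0$.

### 5.1 Upper Bounds

The benchmark is the following known rate (Chen and Reiss, 2011). We include a short proof for our class.

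**Proposition 1.** Among all estimators given $F_*$ and $\mathcal D_2$, the minimax squared $L_2$ error over $\mathcal P$ is of order $\mathcal R_n(\beta)$, for every $\beta>0$.

**Theorem 1 (Tikhonov regularization).** Let $b>0$ and $\lambda_n=n^{-\gamma/D}$. Suppose that, uniformly over $\mathcal P$,
$$\|\hat F-F_*\|^2_{L_2(Z;\mathcal H)}=O_P\big(\lambda_n^{1+(b-1)_+/\gamma}\big).\tag{4}$$
Then the Tikhonov estimator with parameter $\lambda_n$ satisfies $\|\hat h-h_0\|_{L_2}^2=O_P(\mathcal R_n(b))$ uniformly over $\mathcal P$.

For $1\le\beta\le\gamma+1$, this is the rate of Meunier et al. Condition (4) holds for $\hat F=F_*$. It also follows from the condition $\|\hat F-F_*\|_{L_2(Z;\mathcal H)}\lesssim\lambda_n$ required in their analysis.

### 5.2 Lower Bounds

**Theorem 2 (All kernel second stages).** There is $c>0$ such that the following hold.

**(a)** Let $b>0$. For all large $n$ and any kernel second stages $\hat h_1,\dots,\hat h_M$ with $M\le\exp(n^c)$, there is $P\in\mathcal P$ such that
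$$P\Big(\min_{t\le M}\|\hat h_t-h_0\|^2_{L_2}\ge c\,\mathcal R_n(b)\Big)\ge1-\exp(-n^c).$$

**(b)** Let $b>0$, and fix such a list for every $n$. There is a single $P\in\mathcal P$ under which, with probability tending to one,
$$\min_{t\le M}\|\hat h_t-h_0\|_{L_2}^2\ge c\,(\log n)^{-8}\,\mathcal R_n(b).$$

**(c)** Let $b<0$. For every sequence $(\hat h_n)$ of kernel second stages, there is a single $P\in\mathcal P$ such that
$$\limsup_{n\to\infty}P\big(\|\hat h_n-h_0\|_{L_2}\ge c\big)\ge\tfrac12.$$
For $b=0$, the same holds with threshold $c(\log n)^{-5}$.

If $\beta>\gamma+1$, the laws in (a) and (b) can be chosen to satisfy the two-sided link. Moreover, $h_0$ can be any prescribed nonconstant trigonometric polynomial satisfying (SRC), with $c$ then depending on $h_0$.

The minimum over $t$ covers any rule for choosing filters and tuning parameters from a polynomial-size grid, even a rule that knows $h_0$. Since $\mathcal R_n(t)$ is strictly decreasing in $t$, we obtain the following.

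**Corollary 1.** If $\underline\gamma<\gamma$, kernel second stages can attain the minimax rate over $\mathcal P$ if and only if $1\le\beta\le\gamma+1$. If $\underline\gamma=\gamma$, they can do so if and only if $\beta\le\gamma+1$.

### 5.3 Spectral Regularization with an Estimated First Stage

For spectral filters, one distribution defeats every filter and every tuning. The first stage need only satisfy (4) with $b=\gamma+1$.

**Theorem 3 (Saturation of KIV).** Let $h_0$ be a nonconstant trigonometric polynomial, and let $\gamma\ge1$ and $\epsilon\in(0,1/2)$. There is an NPIV law with structural function $h_0$ and Gaussian $Y-r_0(Z)$ that has the following properties.

1. Its channel differs from $\pi_0$ by a density bounded by $\epsilon$, and $\|(S-S_0)f\|_{L_2}\le\epsilon\|S_0f\|_{L_2}$ for all $f\in\mathcal H$.
2. Suppose $\|\hat F-F_*\|_{L_2(Z;\mathcal H)}=O_P(n^{-\gamma/(2\gamma+p)})$. For every $E$ there is $c>0$ such that, with probability tending to one,
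$$\mathbb E\big[\|\hat h_{g,\lambda}-h_0\|^2_{L_2}\,\big|\,\mathcal D_1,z_1,\dots,z_n\big]\ge c\,(\log n)^{-12}\,n^{-\frac{\gamma+1}{2\gamma+p}}$$
simultaneously for all $\lambda>0$ and all filters with constant $E$.

**Example 2 (Sobolev exponents).** Let $s=\beta\nu$ be the smoothness of $h_0$, and let $\xi=(\gamma-1)\nu$ be the degree of ill-posedness. Under the one-sided link, the best rate for kernel second stages is
$$n^{-s_*/(s_*+\xi+d/2)},\qquad s_*=\min\{s-\xi(\nu-s)/\nu,\ s,\ 2\nu+\xi\},$$
provided $s_*>0$. For $\xi>0$, a kernel of order $\nu$ is therefore optimal exactly when $\nu\le s\le2\nu+\xi$. Consistency fails when $s<\nu\xi/(\nu+\xi)$.

**Remark 2 (Comparison with regression).** When $Z=X$, filters of high qualification attain $n^{-\beta/(\beta+p)}$ for arbitrarily large $\beta$ (Blanchard and Mücke, 2018). When $\gamma=1$, the operator $\mathcal T$ is bounded below, so there is no ill-posedness. Even then, Theorem 2 limits every kernel second stage to the saturated ridge rate $n^{-2/(2+p)}$.

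**Remark 3 (Stage 1 smoothness).** The hard laws in Theorems 2 and 3 satisfy $F_*\in H^t(\mathbb T^d;\mathcal H)$, with a uniform norm bound, for each $t<\min\{\nu,\nu\gamma-d/2\}$. If $\gamma>2p$, one can take $t>d/2$. The Stage 1 assumptions of Meunier et al. then hold with a Sobolev kernel on $Z$.

## 6 Conclusion

The range $1\le\beta\le\gamma+1$ is a limit of the kernel trick in Stage 2. Whenever these methods can achieve a polynomial rate, Tikhonov regularization already achieves the best one. An improvement under the same assumptions must use information beyond the Gram matrix of the conditional features. For example, when $\beta>p$, Theorem 1 applied to the kernel of order $\beta\nu$ recovers $\mathcal R_n(\beta)$.

Theorem 2 assumes an exact first stage, and Theorem 3 assumes an accurate one. A noisy first stage carries some information about $C_X$, and we make no claim about methods that exploit it. At the boundary $b=0$, we exclude polynomial rates but do not decide consistency.

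# Appendices

Appendix A proves the upper bounds. Appendix B constructs the hard laws and proves Theorem 2. Appendix C proves Theorem 3. Appendix D states the standard inequalities (F1)–(F5) used along the way.

## A Proofs of Proposition 1 and Theorem 1

For $0<\rho\le1$ and $\lambda=\rho^\gamma$, splitting at $\mu_i=\rho$ gives
$$\mathcal N:=\sum_i\frac{\mu_i}{\mu_i^\gamma+\lambda}\le C\rho^{1-\gamma-p},\qquad \sup_i\frac{\mu_i^t}{\mu_i^\gamma+\lambda}\le\frac{\rho^t}{\lambda}\quad(0\le t\le\gamma).\tag{5}$$

**Proof of Proposition 1.** By (LINK) and the Riesz theorem, there is $g_i\in L_2$ with $\langle\mathcal Th,g_i\rangle_{L_2}=\langle h,e_i\rangle_{L_2}$ for all $h$, and $\|g_i\|_{L_2}^2\le R^2\mu_i^{1-\gamma}$. Hence $n^{-1}\sum_ty_tg_i(z_t)$ is unbiased for $\langle h_0,e_i\rangle_{L_2}$, with variance at most $(\sigma^2+B^2)R^2\mu_i^{1-\gamma}/n$.

Keeping the coefficients with $\mu_i\ge\rho$ gives risk at most $C\rho^{1-\gamma-p}/n+B^2\rho^\beta$. Optimizing over $\rho$ proves the upper bound. The lower bound is proved in Section B.4. ∎

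**Proof of Theorem 1.** Put $\rho=n^{-1/D}$ and $\lambda=\rho^\gamma$. Then $\mathcal R_n(b)=\rho^b$ and $\mathcal N/n\le C\rho^b$.

*Step 1: covariance comparison.* By (LINK), Jensen's inequality and $|e_i|\le\sqrt2$,
$$\|(C_F+\lambda)^{-1/2}F_*(z)\|^2\le R^2\sup_x\|(C_X^\gamma+\lambda)^{-1/2}k_X(\cdot,x)\|^2\le2R^2\mathcal N.$$
Since $b>0$, (F1) shows that $\Phi^*\Phi+\lambda\succeq\frac12(C_F+\lambda)$ with probability tending to one.

Let $\Delta=\|\hat\Phi-\Phi\|$. Bounding the operator norm by the Hilbert–Schmidt norm gives
$$\mathbb E[\Delta^2\mid\mathcal D_1]\le\|\hat F-F_*\|^2_{L_2(Z;\mathcal H)},$$
so $\Delta^2=O_P(\lambda\rho^{(b-1)_+})$. Also $\Phi^*\Phi\preceq2\hat C+2\Delta^2$. Hence, outside an event of arbitrarily small probability,
$$\hat C+\lambda\succeq c\,(C_X^\gamma+\lambda),\tag{6}$$
where $c$ depends on that probability. By (5), this implies
$$\|f\|_{L_2}^2\le C\rho\lambda^{-1}\|(\hat C+\lambda)^{1/2}f\|^2.\tag{7}$$

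*Step 2: approximation.* If $\beta\ge1$, let $\bar h=h_0$. If $\beta<1$, let $\bar h$ retain the Fourier coefficients of $h_0$ with $\mu_i\ge u:=\lambda^{1/\underline\gamma}$. In the latter case $u\le\rho$ and $u^{\beta-1}=\rho^{b-1}$. In both cases,
$$\|\bar h\|^2\le B^2\rho^{-(1-b)_+},\qquad\|h_0-\bar h\|^2_{L_2}\le B^2\rho^b,\qquad\|\mathcal T(h_0-\bar h)\|^2_{L_2}\le R^2B^2\lambda\rho^{b-1}.$$
Moreover,
$$\lambda^2\|(C_X^\gamma+\lambda)^{-1/2}\bar h\|^2\le B^2\lambda\rho^{b-1}.\tag{8}$$
For $\beta<1$, this follows from the bound on $\|\bar h\|$. For $\beta\ge1$, it follows from (5) with $t=b-1$.

*Step 3: error decomposition.* Write $\mathbf y=\hat\Phi\bar h+\mathbf d+\boldsymbol\eta$, where
$$\boldsymbol\eta=n^{-1/2}(y_i-r_0(z_i))_i,\qquad\mathbf d=(\Phi-\hat\Phi)\bar h+n^{-1/2}\big(\mathcal T(h_0-\bar h)(z_i)\big)_i.$$
Steps 1 and 2 and Markov's inequality give $|\mathbf d|^2=O_P(\lambda\rho^{b-1})$. Now
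$$\hat h-\bar h=(\hat C+\lambda)^{-1}(\hat\Phi^*\mathbf d-\lambda\bar h)+(\hat C+\lambda)^{-1}\hat\Phi^*\boldsymbol\eta.$$
By (6)–(8) and $\|(\hat C+\lambda)^{-1/2}\hat\Phi^*\|\le1$, the first term has squared $L_2$ norm $O_P(\rho^b)$. Given $\mathcal D_1$ and the $z_i$, the second has expected squared $L_2$ norm at most
$$\sigma^2n^{-1}\operatorname{Tr}\big(C_X(\hat C+\lambda)^{-1}\big)\le C\mathcal N/n\le C\rho^b$$
on the event (6). Adding $\|h_0-\bar h\|_{L_2}$ finishes the proof. ∎

## B Proof of Theorem 2

### B.1 Analysis Outline

Replacing an operator $S_\circ$ by $S_\circ U$, with $U$ orthogonal on $\mathcal H$, leaves the Gram matrix unchanged. A kernel second stage can therefore learn about $U$ only through the outcomes.

For $\beta>\gamma+1$, we tilt $h_0$ towards a random direction in each frequency band. The link condition permits a tilt just large enough for $Uh_0$ to look like a typical function of smoothness $\gamma+1$.

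For $\beta<1$, we take $h_0$ to be a lacunary series and couple its consecutive terms. An estimator with small error must then reproduce consecutive terms in nearly equal proportions. It must also reproduce an early term almost fully, while it cannot reproduce a late one. These requirements are incompatible.

### B.2 Channels and Hidden Directions

For $u\in\mathcal H$, write $u^\sharp=\sum_i\mu_i^{-1}\langle u,e_i\rangle_{L_2}e_i$ when this converges in $L_2$. Then $\langle f,u\rangle=\int fu^\sharp$.

**Lemma 1 (Channels).** Let $u_t\in\mathcal H$ and bounded functions $g_t$ have mean zero, with $\sum_t\|u_t^\sharp\|_\infty\|g_t\|_\infty\le\frac12$. Then $Sf=S_0f+\sum_t\langle f,u_t\rangle g_t$ is the operator of a channel.

*Proof.* The measure $\pi_0+\sum_tu_t^\sharp(x)g_t(z)\,dx\,dz$ is nonnegative and has uniform marginals. Its conditional expectation operator is $S$. ∎

Given a channel and $h_0$, we always set $Y=\mathcal Th_0(Z)+\sigma G$, with $G$ an independent standard Gaussian. Then $\mathbb E[Y-h_0(X)\mid Z]=0$.

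**Lemma 2 (Invariance).** Let $S_\circ$ and $S=S_\circ U$ be operators of channels, with $U$ orthogonal. If $\hat h$ is a kernel second stage under $S$, then $\hat g=U\hat h$ is a function of $\mathcal D_2$ and the seed. This function does not depend on $U$.

*Proof.* Let $F_\circ$ be the embedding for $S_\circ$. Then $F_*=U^*F_\circ$, so the two Gram matrices agree and $\hat g=\sum_i\alpha_iF_\circ(z_i)$. ∎

For $j\ge3$, put
$$\rho_j=2^{-j/p},\qquad s_j=\rho_j^{\gamma/2},\qquad k_j=2^{j-2}.$$
Let $V_j$ be the span of the $f_i$ with $2^j\le i<2^{j+1}$ and $i\equiv1\pmod4$. Define $V'_j$ in the same way with $i\equiv2\pmod4$. Both have dimension $k_j$. We write $\Pi_V$ for the orthogonal projection onto $V$.

We say that $g\in\mathcal H$ *finds* a unit vector $q$ in such a block $V$ if $|\langle g,q\rangle|>\frac12\|\Pi_Vg\|$. If $g$ does not find $q$, then
$$|\langle g,q\rangle|\le\|\Pi_{V\cap q^\perp}g\|,\qquad\|\Pi_Vg-\tau q\|^2\ge\tfrac34\tau^2\quad(\tau\ge0).\tag{9}$$
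The first bound follows from Pythagoras' theorem. The second follows from $x^2-\tau x+\tau^2\ge\frac34\tau^2$.

The next lemma supplies random directions with small sup norm. It uses Šidák's inequality in the manner of Gluskin (1989).

**Lemma 3 (Flat directions).** There is $C_0$ such that, for all large $j$ and $V\in\{V_j,V_j'\}$, there is a random unit vector $q\in V$ with
$$\|q\|_\infty\le C_0\rho_j^{1/2},\qquad\|q^\sharp\|_\infty\le C_0\rho_j^{-1/2},\qquad\|S_0q\|_\infty\le C_0s_j,\tag{10}$$
which any fixed $g$ finds with probability at most $2e^{-k_j/16}$.

*Proof.* Write $k=k_j$. The three functions in (10) are trigonometric polynomials of degree at most $Ck^{1/d}$. By (F4), it suffices to bound them on a grid of at most $Ck$ points. Their values at a grid point are linear functionals of $q$, with norms at most $C\sqrt k$ times $\rho_j^{1/2}$, $\rho_j^{-1/2}$ and $s_j$, respectively.

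Let $G$ be standard Gaussian on $V$. By (F2), all these functionals are at most $t$ times their norms at $G$ with probability at least $(1-2e^{-t^2/2})^{Ck}$. For a large constant $t$, this is at least $e^{-k/32}$. By (F3), $\|G\|\le\sqrt k/2$ has probability at most $e^{-0.3k}$.

Thus $G/\|G\|$ satisfies (10), for a suitable $C_0$, with probability at least $e^{-k/16}$ when $k$ is large. Let $q$ be uniform on the sphere conditioned on (10). By the cap bound in (F3), $g$ finds $q$ with probability at most $2e^{-k/8}e^{k/16}$. ∎

Draw independent $q_j\in V_j$ and $q_j'\in V'_j$ from Lemma 3, and let $\omega$ denote the whole collection. Below, $\mathbb P$ is the joint law of $\omega$, the data and the seed.

**Lemma 4 (Hidden directions).** Suppose
$$r_0=r_\circ+\sum_j\tau_jS_0q_j,\qquad0\le\tau_j\le C_1\rho_j^{(b-1)/2},\tag{11}$$
where $r_\circ$ and the $\tau_j$ are deterministic. Let $\hat g$ be a function of $\mathcal D_2$ and the seed. Then $\hat g$ finds $q_j'$ with probability at most $2e^{-k_j/64}$. The same bound holds for $q_j$ if
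$$n\rho_j^D\le c_1:=\frac{\sigma^2}{128\,C_0^2C_1^2}.$$

*Proof.* The first claim follows from Lemma 3, since $q'_j$ is independent of the data.

For the second, let $\mathbb P_0$ be the joint law with $\tau_j$ replaced by zero. Under $\mathbb P_0$, $q_j$ is independent of $\hat g$, so it is found with probability at most $2e^{-k_j/16}$. The Gaussian likelihood ratio satisfies
$$\mathbb E_0\Big(\frac{d\mathbb P}{d\mathbb P_0}\Big)^2=\mathbb E\exp\Big(\frac{\tau_j^2}{\sigma^2}\sum_{i\le n}(S_0q_j)(z_i)^2\Big)\le\exp\Big(\frac{C_0^2C_1^2}{\sigma^2}\,n\rho_j^D\cdot4k_j\Big)\le e^{k_j/32},$$
where we used $\rho_j^{-p}=4k_j$. The Cauchy–Schwarz inequality gives the claim. ∎

**Weights.** Let $\kappa=\gamma/\underline\gamma$. Put $\eta=b/(2\kappa\beta)$ if $0<b<\beta<1$, and $\eta=1/2$ otherwise. For $A\ge1$ and an integer $K$, define
$$\varepsilon_j=(A+|j-K|)^{-2}\quad(j\ge j_0:=\lceil\eta K\rceil),\qquad\varepsilon=\sum_{j\ge j_0}\varepsilon_j\le3/A.$$
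We first fix $A$ large and then require $K\ge K_0$, with $K_0$ large. The constants in Sections B.3–B.5 do not depend on $A$, $K$ or $\omega$.

**Proposition 2.** Let $b>0$ and $K\ge K_0$. There is a random law $P_\omega\in\mathcal P$ such that, for every kernel second stage and all $J\ge K$ and $n$ with $n\rho_J^D\le c_1$,
$$\mathbb P\big(\|\hat h-h_0\|_{L_2}<c\,\varepsilon_J^2\rho_J^{b/2}\big)\le C\exp(-c\,2^{\eta J}).$$

We prove this in three cases, writing $\mathcal E=\|\hat h-h_0\|_{L_2}$. By density, it suffices to check (LINK) on $\mathcal H$.

### B.3 The Case $\beta>\gamma+1$

Write the prescribed trigonometric polynomial as $h_0=\int h_0+\theta\psi$, where $\theta>0$, $\|\psi\|=1$ and $\int\psi=0$. For $K_0$ large, $h_0$ is orthogonal to every $V_j$ with $j\ge j_0$. Put
$$\delta=\sum_{j\ge j_0}\varepsilon_js_jq_j.$$
The norm $\|\delta\|$ is deterministic. By (10) and $\gamma\ge1$,
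$$\|\delta\|\le\varepsilon,\qquad\|\delta^\sharp\|_\infty\le C_0\varepsilon,\qquad\|\delta\|_{[1+\gamma]}\le C\varepsilon.$$
Let $\vartheta=\arcsin\|\delta\|$, and let $U$ be the rotation by $\vartheta$ in the plane of $\psi$ and $\delta$:
$$Uf=f+\langle f,\psi\rangle\big(\delta-(1-\cos\vartheta)\psi\big)-\langle f,\delta\rangle\Big(\psi+\frac{\delta}{1+\cos\vartheta}\Big).$$
Set $S=S_0U$.

*Step 1: the law belongs to $\mathcal P$.* We have $\|S_0f\|_\infty\le\|f\|$. The sum in Lemma 1 is therefore at most $2\varepsilon\|\psi^\sharp\|_\infty+2C_0\varepsilon$, so $S$ defines a channel for large $A$. By (1),
$$\|Uf-f\|\le2\varepsilon|\langle f,\psi\rangle|+2|\langle f,\delta\rangle|\le C\varepsilon\|f\|_{[1-\gamma]}.$$
Consequently, for large $A$,
$$\|(S-S_0)f\|_{L_2}\le C\varepsilon\|S_0f\|_{L_2},\qquad\|Uf\|_{L_2}\le2\|f\|_{L_2}.\tag{12}$$
In particular, the two-sided link holds.

*Step 2: the error.* We have $Uh_0=\int h_0+\theta\cos\vartheta\,\psi+\theta\delta$. Thus (11) holds with $\tau_j=\theta\varepsilon_js_j$ and $b=\gamma+1$.

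Let $\hat g=U\hat h$. By Lemmas 2 and 4, $\hat g$ finds $q_J$ with probability at most $2e^{-k_J/64}$. If it does not, then (12), (1) and (9) give
$$2\mathcal E\ge\|\hat g-Uh_0\|_{L_2}\ge c\rho_J^{1/2}\|\Pi_{V_J}\hat g-\tau_Jq_J\|\ge c\,\varepsilon_J\rho_J^{(\gamma+1)/2}.$$
This proves Proposition 2 in this case.

### B.4 The Case $b=\beta$

This is the classical minimax bound. Take $S=S_0$ and
$$h_0=\sum_{j\ge j_0}\tau_jq_j,\qquad\tau_j=\varepsilon_j\rho_j^{(\beta-1)/2}.$$
By (10), both norms in (SRC) are at most $C\varepsilon\le B$. By Lemma 4, $\hat h$ finds $q_J$ with probability at most $2e^{-k_J/64}$. Otherwise, (9) gives $\mathcal E\ge c\,\varepsilon_J\rho_J^{\beta/2}$.

The channel here is fixed, and only the Fourier coefficients of $\hat h$ in $V_J$ are used. Hence the argument applies to every $L_2$-valued estimator and every $\beta>0$, with $\beta$ in place of $b$. Taking $K=J$ and $\rho_J\asymp n^{-1/(\beta+\gamma+p-1)}$ proves the lower bound in Proposition 1.

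### B.5 The Case $\beta<1$ and $\underline\gamma<\gamma$

Here $1<\kappa\le\gamma$ and $b=1-\kappa(1-\beta)$. We allow $b\le0$ until the last step.

*Step 1: the target.* Put $\zeta_j=\rho_j^\kappa\varepsilon_j^{-2}$. Since $|j-K|\le j/\eta$ for $j\ge j_0$, taking $K_0$ large ensures
$$\rho_j^\kappa\le\zeta_j\le\rho_j,\qquad s_j\zeta_j^{-1/2}\le\varepsilon_j.\tag{13}$$
Let $N_j$ be the least integer that is at least $\zeta_j^{-p}$ and congruent to $3$ modulo $4$. For large $A$, we have $\zeta_{j+1}^{-p}\ge2\zeta_j^{-p}\ge16$. Thus the $N_j$ are distinct, and $\mu_{N_j}\asymp\zeta_j$. Define
$$a_j=f_{2^j},\qquad u_j=f_{N_j},\qquad\theta_j=\varepsilon_j\zeta_j^{(\beta-1)/2}=\varepsilon_j^{2-\beta}\rho_j^{(b-1)/2},\qquad h_0=\sum_{j\ge j_0}\theta_ju_j.$$
The series converges uniformly, and both norms in (SRC) are at most $C\varepsilon\le B$. The vectors $a_j,u_j$ and the blocks $V_j,V_j'$ are mutually orthogonal. Consecutive values of each of $\rho_j,\zeta_j,\theta_j$ are comparable.

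*Step 2: the rotation.* Let $u_j^\pm=(u_j\pm a_j)/\sqrt2$. For $j>j_0$, set
$$\tau_j=\sqrt{\frac{\theta_j^2+\theta_{j-1}^2}{2}},\qquad v_j=\frac{\theta_ju_j^++\theta_{j-1}u_{j-1}^-}{\sqrt2\,\tau_j},\qquad w_j=\frac{\theta_{j-1}u_j^+-\theta_ju_{j-1}^-}{\sqrt2\,\tau_j}.$$
The family $(v_j,w_j,q_j,q_j')_{j>j_0}$ is orthonormal. Let $U$ exchange $v_j$ with $q_j$, exchange $w_j$ with $q'_j$, and fix the orthogonal complement. Then $U^2=I$ and
$$Uf=f-\sum_{\chi}\langle f,\chi\rangle\chi,$$
where $\chi$ runs over the vectors $v_j-q_j$ and $w_j-q_j'$. Define
$$S_\circ f=S_0f+\sum_{j\ge j_0}s_j\langle f,u_j\rangle e_{N_j},\qquad S=S_\circ U.$$
The operator $S_\circ$ does not depend on $\omega$.

*Step 3: the law belongs to $\mathcal P$.* Write $S_\circ f_i=\sigma_ie_i$. By (13), $\sigma_{N_j}\asymp s_j$ and $\zeta_j^{\gamma/2}\le s_j\le\zeta_j^{\underline\gamma/2}$. All other $\sigma_i$ are of order $\mu_i^{\gamma/2}$. Thus $S_\circ$ satisfies (LINK).

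For $\chi$ at level $j$, (10) and (13) give
$$\|u_j^\sharp\|_\infty\|s_je_{N_j}\|_\infty+\|\chi^\sharp\|_\infty\|S_\circ\chi\|_\infty\le C\zeta_j^{-1/2}s_j\le C\varepsilon_j.$$
By Lemma 1, both $S_\circ$ and $S$ define channels when $A$ is large.

Let $I_j$ consist of $2^{j-1},2^j,N_{j-1},N_j$ and the indices of $V_j$ and $V'_j$. The two vectors $\chi$ at level $j$ are supported on $I_j$, and $\sigma_i\asymp s_j$ there. Each index belongs to at most two of the sets $I_j$. Hence
$$\Big\|\sum_\chi\langle f,\chi\rangle S_\circ\chi\Big\|_{L_2}^2\le4\sum_\chi\langle f,\chi\rangle^2\|S_\circ\chi\|^2_{L_2}\le C\sum_js_j^2\sum_{i\in I_j}\langle f,f_i\rangle^2\le C\|S_\circ f\|_{L_2}^2.$$
Thus $\|S_\circ Uf\|_{L_2}\le C\|S_\circ f\|_{L_2}$. Applying this to $Uf$ gives the reverse inequality, so $S$ satisfies (LINK).

*Step 4: the outcomes.* For $J>j_0$,
$$\sum_{j=j_0}^J\theta_ju_j=\frac{\theta_{j_0}}{\sqrt2}u_{j_0}^++\sum_{j=j_0+1}^J\tau_jv_j+\frac{\theta_J}{\sqrt2}u_J^-.$$
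Apply $S$ and let $J\to\infty$. The image of the last term has norm at most $C\theta_Js_J\le C\varepsilon_J^2\to0$. Therefore
$$r_0=\frac{\theta_{j_0}}{\sqrt2}S_\circ u_{j_0}^++\sum_{j>j_0}\tau_jS_0q_j,$$
which has the form (11).

*Step 5: telescoping.* Fix $j_0\le j_1<J$ with $n\rho_J^D\le c_1$, and let $\hat g=U\hat h$. By Lemmas 2 and 4, with probability at least $1-C\exp(-2^{j_1}/128)$, the vector $\hat g$ finds neither $q_J$ nor any $q'_j$ with $j_1<j\le J$. We work on this event.

The map $U$ fixes $V'_j\cap(q'_j)^\perp$, and $h_0$ has no Fourier component in $V_j'$. By (9) and (1),
$$|\langle\hat h,w_j\rangle|=|\langle\hat g,q_j'\rangle|\le\|\Pi_{V_j'\cap(q_j')^\perp}\hat h\|\le C\rho_j^{-1/2}\mathcal E\qquad(j_1<j\le J).$$
The same argument gives $|\langle\hat h,v_J\rangle|\le C\rho_J^{-1/2}\mathcal E$. Since $h_0$ has no component along $a_j$, we also have $|\langle\hat h,a_j\rangle|\le C\rho_j^{-1/2}\mathcal E$ for all $j$.

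Let $t_j=\langle\hat h,u_j\rangle/\theta_j$. The definition of $w_j$ gives
$$t_j-t_{j-1}=\frac{2\tau_j}{\theta_j\theta_{j-1}}\langle\hat h,w_j\rangle-\frac{\langle\hat h,a_j\rangle}{\theta_j}-\frac{\langle\hat h,a_{j-1}\rangle}{\theta_{j-1}}.$$
Moreover, $u_J=\sqrt2u_J^+-a_J$, and $u_J^+$ is a unit vector in the span of $v_J$ and $w_J$. These facts, together with (1) at the index $N_{j_1}$, yield
$$|t_j-t_{j-1}|\le\frac{C\mathcal E}{\theta_j\rho_j^{1/2}},\qquad|t_J|\le\frac{C\mathcal E}{\theta_J\rho_J^{1/2}},\qquad|t_{j_1}-1|\le\frac{C\mathcal E}{\theta_{j_1}\zeta_{j_1}^{1/2}}.$$
Summing and substituting the values of $\theta_j$ and $\zeta_j$, we obtain
$$1\le C\mathcal E\Big(\varepsilon_{j_1}^{-2}\rho_{j_1}^{-\kappa\beta/2}+\sum_{j=j_1+1}^J\varepsilon_j^{-2}\rho_j^{-b/2}\Big).\tag{14}$$

*Step 6: the choice of $j_1$.* Let $b>0$ and $j_1=\lceil\eta J\rceil$. Then $\rho_{j_1}^{-\kappa\beta/2}\le C\rho_J^{-b/4}$. Also $\varepsilon_j^{-1}\le\varepsilon_J^{-1}(1+J-j)^2$ for $j\le J$. The bracket in (14) is therefore at most $C\varepsilon_J^{-2}\rho_J^{-b/2}$. This completes the proof of Proposition 2. ∎

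### B.6 Putting Everything Together

Let $J=J(n)$ be the least integer with $n\rho_J^D\le c_1$. Then $\rho_J\asymp n^{-1/D}$ and $2^{\eta J}\asymp n^{\eta p/D}$.

*Part (a).* Take $K=J$, so that $\varepsilon_J=A^{-2}$ is a constant. Apply Proposition 2 and a union bound over the list. If the constant $c$ in the theorem is small enough, and in particular $c<\eta p/D$, the failure probability averaged over $\omega$ is at most $\exp(-n^c)$ for large $n$. Some $\omega$ satisfies the same bound.

*Part (b).* Take $K=K_0$. The family $(P_\omega)$ is now independent of $n$, and $\varepsilon_J\asymp(\log n)^{-2}$. The averaged failure probabilities are summable in $n$. Hence the failure probability under $P_\omega$ tends to zero for almost every $\omega$.

*Part (c).* Use Section B.5 with $K=K_0$. Fix $j_1$ so large that (14) fails with averaged probability at most $1/4$. If $b<0$, the bracket in (14) is bounded uniformly in $J$. If $b=0$, it is at most $CJ^5$. By Fatou's lemma, there is $\omega$ for which the limit inferior of the failure probabilities is at most $1/2$. ∎

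**Proof of Remark 3.** In each construction, $F_*=U^*F_\circ$ with $F_\circ(z)=\sum_i\sigma_ie_i(z)f_i$, where $S_\circ=S_0$ in Sections B.3 and B.4. Orthogonality of $U$ gives
$$\|F_*\|^2_{H^t(\mathbb T^d;\mathcal H)}=\sum_i(1+|\ell_i|^2)^t\sigma_i^2\le C\sum_{\ell\in\mathbb Z^d}(1+|\ell|^2)^{t-\nu\gamma}+C\sum_j2^{2\gamma j(t-\nu)/d}$$
for $t\ge0$, where we used $N_j\le C2^{\gamma j}$. Both series converge in the stated range. ∎

## C Proof of Theorem 3

Use the law of Section B.3 with $K=K_0$ and any fixed $\omega$. Only (10) is needed, so one may take $q_j=f_{2^j+1}$. For large $A$, the first claim follows from Step 1 of that section.

Put $\lambda_n=n^{-\gamma/(2\gamma+p)}$, $L=\log n$ and $\Lambda=\lambda_nL^{12}$. The target rate is $\lambda_n^{(\gamma+1)/\gamma}$. As in Appendix A, $\Delta=\|\hat\Phi-\Phi\|=O_P(\lambda_n)$. Also $\|\Phi\|\le1$ and $\mathbb E\|\Phi^*\Phi-C_F\|_{\mathrm{HS}}^2\le1/n\le\lambda_n^2$. Thus the event
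$$\Delta+\|\hat C-C_F\|\le\lambda_nL$$
has probability tending to one. On it, for large $n$, we have $\|\hat C\|\le\mu_0+o(1)\le1$ and
$$c\,(C_X^\gamma+\Lambda)\preceq\hat C+\Lambda\preceq C\,(C_X^\gamma+\Lambda).\tag{15}$$
We bound the conditional variance for $\lambda\le\Lambda$ and the conditional bias for $\lambda\ge\Lambda$.

*Step 1: $\lambda\le\Lambda$.* Let $(x_i,\hat f_i)_{i\ge0}$ be the eigenpairs of $\hat C$, in decreasing order. By (15) and the min–max principle, $x_i+\Lambda\asymp\mu_i^\gamma+\Lambda$. By (F5), $(\hat C+\Lambda)^{1/\gamma}\preceq C(C_X+\Lambda^{1/\gamma})$, so
$$x_i^{1/\gamma}\le C\big(\|\hat f_i\|_{L_2}^2+\Lambda^{1/\gamma}\big).$$
Fix a large constant $\Gamma$. Whenever $\mu_i^\gamma\ge\Gamma\Lambda$, these bounds and (3) give
$$x_i\asymp\mu_i^\gamma,\qquad\|\hat f_i\|^2_{L_2}\ge c\mu_i,\qquad x_ig_\lambda(x_i)\ge\tfrac12.$$
The conditional variance is therefore
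$$\frac{\sigma^2}n\sum_ix_ig_\lambda(x_i)^2\|\hat f_i\|_{L_2}^2\ge\frac cn\sum_{\mu_i^\gamma\ge\Gamma\Lambda}\mu_i^{1-\gamma}\ge\frac cn\Lambda^{-(\gamma+p-1)/\gamma}\ge cL^{-12}\lambda_n^{(\gamma+1)/\gamma}.$$

*Step 2: $\lambda\ge\Lambda$.* Choose $j$ with $s_j^2\asymp\lambda_nL^6$, and let $w=U^*q_j$. Then $\varepsilon_j\asymp L^{-2}$, and
$$\langle h_0,w\rangle=\theta\varepsilon_js_j\asymp L\sqrt{\lambda_n},\qquad\|\hat Cw\|\le\|S_0^*S_0q_j\|+\lambda_nL\le C\lambda_nL^6.$$
The conditional mean of $\hat h_{g,\lambda}$ is
$$\bar h=g_\lambda(\hat C)\hat Ch_0+g_\lambda(\hat C)\hat\Phi^*(\Phi-\hat\Phi)h_0.$$
By (3) and (15),
$$\|g_\lambda(\hat C)h_0\|\le E\Lambda^{-1/2}\|(\hat C+\Lambda)^{-1/2}h_0\|\le C\Lambda^{-1/2}\|h_0\|_{[1+\gamma]},\qquad\|g_\lambda(\hat C)\hat\Phi^*\|\le E\Lambda^{-1/2}.$$
Hence
$$|\langle\bar h,w\rangle|\le C\Lambda^{-1/2}\big(\|\hat Cw\|+\Delta\big)\le C\sqrt{\lambda_n}.$$
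For large $n$, this is at most $\frac12\langle h_0,w\rangle$. By (1) and (12),
$$cL\sqrt{\lambda_n}\le|\langle U(\bar h-h_0),q_j\rangle|\le C\rho_j^{-1/2}\|\bar h-h_0\|_{L_2}.$$
Since $\rho_j\ge c\lambda_n^{1/\gamma}$, the squared bias is at least $c\lambda_n^{(\gamma+1)/\gamma}$.

The event used does not depend on $g$ or $\lambda$, and the constants depend on the filter only through $E$. ∎

## D Auxiliary Results

**(F1) Rudelson's inequality** (Oliveira, 2010, Lemma 1). Let $\xi_1,\dots,\xi_n$ be i.i.d. vectors with $\|\xi_1\|^2\le Q$ and $\|\mathbb E\,\xi_1\otimes\xi_1\|\le1$. For a universal $c>0$,
$$\Pr\Big(\Big\|\frac1n\sum_i\xi_i\otimes\xi_i-\mathbb E\,\xi_1\otimes\xi_1\Big\|>\frac12\Big)\le4n^2e^{-cn/Q}.$$
The bound is dimension free, so it extends to separable Hilbert spaces by projection.

**(F2) Šidák's inequality** (Šidák, 1967). For a centered Gaussian vector $(G_i)$,
$$\Pr(|G_i|\le t_i\text{ for all }i)\ge\prod_i\Pr(|G_i|\le t_i).$$

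**(F3) Gaussian norms and spherical caps.** If $G$ is standard Gaussian in $\mathbb R^k$, Chernoff's bound gives
$$\Pr(|G|^2\le k/4)\le(e^{3/4}/4)^{k/2}\le e^{-0.3k}.$$
For a unit vector $v$, we have $\Pr(|\langle G/|G|,v\rangle|>1/2)\le2e^{-k/8}$ (Ball, 1997, Lemma 2.2).

**(F4) Bernstein's inequality.** A trigonometric polynomial on $\mathbb T^d$ of degree at most $N$ in each variable satisfies $\|\partial_af\|_\infty\le2\pi N\|f\|_\infty$ for each coordinate $a$. Hence $\|f\|_\infty$ is at most twice the maximum of $|f|$ on a regular grid with mesh at most $1/(4\pi dN)$.

**(F5) Löwner–Heinz inequality** (Engl et al., 1996, Proposition 8.21). If $0\preceq A_1\preceq A_2$ and $0\le t\le1$, then $A_1^t\preceq A_2^t$.
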